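\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Sharp convergence rates for state-lifting hierarchies\\ in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify the convergence of the chordal and push-forward moment-SOS hierarchies introduced by Balada Gaggioli, Henrion and Korda for polynomials with composition or tensor train structure. Under their hypotheses, and even without their ball constraints, the error at order $k$ is $O(k^{-2})$. This rate is optimal. On the box our bounds are uniform: for a tensor train in $n$ variables with cores of degree $d$, order $O(nd\,\varepsilon^{-1/2}\log(nd/\varepsilon))$ gives relative error $\varepsilon$, whatever the ranks and the coefficients. For affine cores the worst-case order is $\Theta(n/\sqrt\varepsilon)$. At bounded rank, semidefinite programs of size polynomial in $n$, $d$ and $1/\varepsilon$ therefore suffice. An order almost linear in $n$ is already necessary at rank three.
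\end{abstract}

\section{Introduction}

The \emph{moment-SOS (sums of squares) hierarchy} \cite{Las01} bounds the minimum of a polynomial from below by semidefinite programs indexed by an order $k$. Their size is governed by $k$ and by the number of variables that share a moment matrix. Correlative sparsity \cite{Waki,Las06} reduces the second quantity. Balada Gaggioli, Henrion and Korda \cite{BHK} obtained such a reduction for dense polynomials that are evaluated by a recursion
\begin{equation}\label{eq:comp}
s_1=F_1(x_1),\qquad s_i=F_i(s_{i-1},x_i),\qquad p(x_1,\dots,x_n)=s_n,
\end{equation}
with states $s_i$ of small dimension. Tensor trains (TT), $p=P_1(x_1)\cdots P_n(x_n)$ with polynomial matrices $P_i$, are the main example. They defined two hierarchies, $\mathrm{SL}_{\rm chord}$ and $\mathrm{SL}_{\rm push}$, and proved that both converge to the minimum.

Those theorems give no rate, and neither does the convergence theorem for the liftings of \cite{Restoring}. Scalability in $n$ is thus established at a fixed order, but not at a fixed accuracy. The distinction matters: we give a chain of quadratic maps of rank two that needs an order exponential in $n$.

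The general quantitative theory does not settle the question. For correlative sparsity, Korda, Magron and R\'ios-Zertuche \cite{KMR} obtain polynomial rates whose exponent deteriorates with the clique size, and hence here with the ranks. Their constants involve norms and Lipschitz constants of the data. Rates for generalized moment problems \cite{STL} depend on the regularity of dual solutions. For the dense hierarchy, the optimal rates $k^{-2}\log^4k$ in general and $k^{-4}$ on the box were announced in \cite{Optimal}, with constants depending on the dimension. Dense certificates, however, need not split along the chain.

\paragraph{Contribution}
We prove that both hierarchies converge at rate $O(k^{-2})$ on every instance covered by the theorems of \cite{BHK} (Theorem~\ref{th:upper}). This cannot be improved, even for tensor trains on the box (Theorem~\ref{th:lower}). We also determine how the order must grow with the length of the chain. For tensor trains on $[-1,1]^n$, with $n$ large and $\varepsilon$ small, the worst-case order at which $\mathrm{SL}_{\rm push}$ has error at most $\varepsilon(\max p-\min p)$ obeys the following bounds, up to absolute constants.
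\begin{center}
\begin{tabular}{lll}
\toprule
cores & sufficient & necessary\\
\midrule
affine, any ranks & $n/\sqrt\varepsilon$ & $n/\sqrt\varepsilon$\\
degree $d$, any ranks & $nd\log(nd/\varepsilon)/\sqrt\varepsilon$ & $nd\log(2d)/\sqrt\varepsilon$\\
degree $d$, ranks at most $r$ ($r\ge3$) & $C_r\,nd\log n/\sqrt\varepsilon$ & $nd/(\sqrt\varepsilon\log n)$\\
\bottomrule
\end{tabular}
\end{center}
The table also holds for $\mathrm{SL}_{\rm chord}$, with $nd$ replaced by $n$ in the last column. No normalization or stability of the cores is assumed.

Several ingredients come from earlier work. Bounding a maximum by a sum of high powers is the idea behind \cite{Barvinok} and the joint spectral radius bounds of \cite{BN,PJ}, which are the closest precedents for our certificates. Composing the objective with a Chebyshev-type polynomial is familiar from the analysis of measure-based bounds \cite{LS}. To remove the logarithm of $k$ we use the approximation theory on convex bodies of Dai and Prymak \cite{DP}, and to treat general constraints we use the univariate theorem of Henrion and Safey El Din \cite{HS}. Our lower bounds use parity constraints, in the spirit of \cite{Grigoriev}, and a correction step related to those in \cite{RS,BT}.

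\paragraph{Outline}
Section~\ref{sec:comp} introduces the degree parameter that controls the rate. Section~\ref{sec:hier} recalls the hierarchies. The upper bounds and their consequences for complexity are in Section~\ref{sec:upper}, and the lower bounds are in Section~\ref{sec:lower}.

\paragraph{Notation}
States are row vectors, $\|\cdot\|$ is the Euclidean norm, and $T_m$ is the Chebyshev polynomial of degree $m$. The letters $c,C$ denote positive constants, which may change from line to line and are absolute unless stated otherwise.

\section{Compositional polynomials}\label{sec:comp}

Let $n\ge2$ and let $p$ be given by \eqref{eq:comp}, with polynomial maps $F_i$, scalar variables $x_i$, and states $s_i\in\R^{r_i}$, $r_n=1$. The $r_i$ are the \emph{ranks}, and $s_0$ is the empty vector. As in \cite{BHK}, each $X_i=\{x\in\R:g_i(x)\ge0\}$ is a nonempty compact set defined by a polynomial $g_i$. We put
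\[
p^*=\min_{X_1\times\dots\times X_n}p,\qquad \Delta=\max_{X_1\times\dots\times X_n}p-p^*.
\]
By \emph{the box} we mean the case $g_i=1-x_i^2$.

Let $G_i(s_i,x_{i+1},\dots,x_n)$ be the polynomial obtained by running the recursion from the state $s_i$, so that $G_0=p$ and $G_n=s_n$. Set $d_i=\max(1,\deg F_i)$ and $d_i'=\max(1,\deg_{s_i}G_i)$, and fix an integer
\[
D\ge\max_{1\le i\le n}d_id_i'.
\]
For a tensor train, $F_i=s_{i-1}P_i(x_i)$. If the cores $P_i$ have degree at most $d$, we take $D=d+1$.

\begin{lemma}\label{lem:lin}
There are polynomial maps $\varphi_i$ and polynomial matrices $P_i(x)$ of degree at most $D$ such that $\varphi_0$ is a constant vector, $\varphi_n(s)=s$, and
\[
\varphi_i(F_i(s,x))=\varphi_{i-1}(s)P_i(x),\qquad d_i\deg\varphi_i\le D,\qquad i=1,\dots,n.
\]
For a tensor train one can take its own cores, $\varphi_0=1$ and $\varphi_i(s)=s$.
\end{lemma}

\begin{proof}
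For $j>i$, the degree of $G_i$ in $x_j$ is at most $d_jd_j'\le D$. Let $\varphi_i(s)$ list the coefficients of $G_i(s,\cdot)$ in the monomials of degree at most $D$ in each variable. Substituting a value $x$ for $x_i$ turns $G_{i-1}(s,\cdot)$ into $G_i(F_i(s,x),\cdot)$. It acts on coefficient vectors by a matrix with entries in $\{0,1,x,\dots,x^D\}$.
\end{proof}

\section{Moment-SOS hierarchies}\label{sec:hier}

Let $\cQ_k(g)$ be the set of polynomials $\sigma_0+\sigma_1g$ with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $2k$. We always assume $2k\ge\deg F_i$ and $2k\ge\deg g_i$.

A feasible point of either relaxation of order $k$ consists of linear functionals $L_1,\dots,L_n$ on polynomials of degree at most $2k$, with $L_i(1)=1$ and $L_i\ge0$ on $\cQ_k(g_i)$. They are coupled as follows.
\begin{itemize}
\item In $\mathrm{SL}_{\rm push}$, $L_i$ acts on $\R[s_{i-1},x_i]$, and $L_{i+1}(s_i^\alpha)=L_i(F_i^\alpha)$ whenever $|\alpha|\le2k$ and $\deg F_i^\alpha\le2k$.
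\item In $\mathrm{SL}_{\rm chord}$, $L_i$ acts on $\R[s_{i-1},x_i,s_i]$ and vanishes on the multiples of each $s_{i,l}-F_{i,l}$ that have degree at most $2k$. Moreover $L_{i+1}(s_i^\alpha)=L_i(s_i^\alpha)$ for $|\alpha|\le2k$.
\end{itemize}
Both relaxations minimize $L_n(F_n)$. Their values are $p_k^{\rm push},p_k^{\rm chord}\le p^*$, and $p_k$ stands for either one.

In \cite{BHK} there are also localizing constraints for redundant balls, that is, balls centered at the origin that contain all feasible values of $x_i$, respectively $s_i$. All our results hold for every choice of such balls, and also when they are omitted.

\begin{lemma}\label{lem:tel}
Let $V_0\in\R$ and $V_i\in\R[s_i]$ satisfy $d_i\deg V_i\le2k$ and $V_{i-1}-V_i\circ F_i\in\cQ_k(g_i)$ for $i=1,\dots,n$. Then $L_n(V_n\circ F_n)\le V_0$ at every feasible point of either relaxation.
\end{lemma}

\begin{proof}
We have $L_{i+1}(V_i)=L_i(V_i\circ F_i)$ for $1\le i<n$. For $\mathrm{SL}_{\rm push}$ this is imposed. For $\mathrm{SL}_{\rm chord}$, replacing one factor at a time writes $s_i^\alpha-F_i^\alpha$ as a sum of multiples of the $s_{i,l}-F_{i,l}$, each of degree at most $d_i|\alpha|$. Now chain the inequalities $L_i(V_i\circ F_i)\le L_i(V_{i-1})$.
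\end{proof}

\section{Convergence}\label{sec:upper}

\begin{theorem}\label{th:upper}
For every instance of Section~\ref{sec:comp} and for both hierarchies,
\[
p^*-p_k=O(k^{-2})\qquad\text{as }k\to\infty.
\]
On the box,
\[
p^*-p_k\le\Delta\Bigl(\frac{nD\Lambda}{k}\Bigr)^2\qquad\text{whenever }k\ge\max(2,nD\Lambda),
\]
where one may take
\begin{itemize}
\item[(a)] $\Lambda=60\log k$ for every compositional polynomial;
\item[(b)] $\Lambda=60$, with $D=2$, for tensor trains with affine cores;
\item[(c)] $\Lambda=C_r\log n$ for tensor trains of ranks at most $r$, with $C_r$ depending only on $r$.
\end{itemize}
\end{theorem}

The proof occupies the next five subsections. We start from a polynomial of $s_n$ that is bounded on the range of $p$ and grows very fast below $p^*$. We propagate it backwards, losing a factor at each stage. Only the logarithm of the total loss enters the error.

\subsection{Potentials}

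The polynomial $h_m(t)=(T_m(t)-1)/(t-1)$ satisfies $0\le h_m\le\min\{m^2,2/(1-t)\}$ on $[-1,1]$. On $[1,\infty)$ it is nondecreasing and at least $m^2$, since $T_m$ is convex there. Define
\[
\Phi_m(z)=\frac1{4m^4}\int_{-1}^z(z-t)h_m(t)^4\,dt.
\]
This polynomial has degree $4m-2$. It is convex and nonnegative on $\R$, hence SOS, and $\Phi_m''$ is a square.

\begin{lemma}\label{lem:phi}
We have $\Phi_m\le1$ on $[-1,1]$. If $B\ge1$ and $m\ge\tau:=3+\log B$, then
\[
z-1\le\frac{2\tau^2}{m^2}\Bigl(1+\frac{\Phi_m(z)}B\Bigr)\qquad\text{for all }z\in\R.
\]
\end{lemma}

\begin{proof}
On $[-1,1]$ we have $\Phi_m\le\Phi_m(1)\le(4m^4)^{-1}\int_0^\infty y\min(m^8,16y^{-4})\,dy=1$.
Put $\delta=\cosh(\tau/m)-1\le\tau^2/m^2$. Integrating over $[1+\delta,1+2\delta]$ only, we get
\[
\Phi_m(1+2\delta)\ge\frac{\delta^2h_m(1+\delta)^4}{8m^4}\ge\frac{\delta^2h_m(1+\delta)^2}{8}=\frac{(\cosh\tau-1)^2}8\ge B+1.
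\]
By convexity, $\Phi_m(z)\ge B(z-1)/(2\delta)$ for $z\ge1+2\delta$, which gives the claim there. For $z\le1+2\delta$ it follows from $\Phi_m\ge0$.
\end{proof}

To cover general constraints later, we work with compact sets $Y_i\supset X_i$ and an integer $k_0\ge0$ such that, for all $N\ge0$ and $h\in\R[x]$,
\begin{equation}\label{eq:U}
h\ge0\text{ on }Y_i,\quad\deg h\le2N\quad\Longrightarrow\quad h\in\cQ_{N+k_0}(g_i).
\end{equation}
On the box we take $Y_i=[-1,1]$ and $k_0=0$, by the Markov--Luk\'acs theorem.

Let $v$ be a variable in the target space of $\varphi_{i-1}$. Denote by $\cC_i(M)$ the cone of finite sums of polynomials $u(v,x)^2h(x)$ with
\[
\deg_vu\le M,\qquad\deg_x(u^2h)\le2MD,\qquad h\ge0\text{ on }Y_i.
\]
Choose an interval $[\underline p,\overline p]$ of positive length that contains $p(Y)$, where $Y=\prod_iY_i$. Map it onto $[-1,1]$ by $z(t)=1+2(\underline p-t)/(\overline p-\underline p)$.

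\begin{proposition}\label{prop:crit}
Let $B\ge1$, and let $W_0,\dots,W_n$ be polynomials of degree at most $2M$ such that
\[
W_n=\Phi_m\circ z,\qquad W_{i-1}(v)-W_i(vP_i(x))\in\cC_i(M),\qquad W_0(\varphi_0)\le B.
\]
If $k\ge2MD+k_0$ and $m\ge\tau=3+\log B$, then $p_k\ge\underline p-2(\overline p-\underline p)\tau^2/m^2$.
\end{proposition}

\begin{proof}
Consider a term $u^2h$ of $\cC_i(M)$ with $\deg_xu=j$. Then $h\in\cQ_{MD-j+k_0}(g_i)$ by \eqref{eq:U}, and $u(\varphi_{i-1}(s),x)$ has degree at most $MD+j$. Hence the substitution $v=\varphi_{i-1}(s)$ maps $\cC_i(M)$ into $\cQ_k(g_i)$. Lemma~\ref{lem:tel}, with $V_i=W_i\circ\varphi_i$, gives $L_n(\Phi_m(z(F_n)))\le B$.

The difference of the two sides in Lemma~\ref{lem:phi} is a nonnegative univariate polynomial of degree at most $2M$, so it is SOS. Substituting $z(F_n)$ and applying $L_n$ yields $L_n(z(F_n))-1\le4\tau^2/m^2$, which is the claim.
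\end{proof}

Membership in $\cC_i(M)$ will mostly come from diagonal dominance.

\begin{lemma}\label{lem:dd}
Let $u_j(v)$ have degree at most $M$, and let $H_{jl}=H_{lj}\in\R[x]$ have degree at most $2MD$. If $\sum_l\max_{Y_i}|H_{jl}|\le\beta$ for all $j$, then
\[
\beta\sum_ju_j^2-\sum_{j,l}H_{jl}u_ju_l\in\cC_i(M).
\]
\end{lemma}

\begin{proof}
With $\beta_{jl}=\max_{Y_i}|H_{jl}|$, the polynomial equals
\[
\sum_j\Bigl(\beta-\sum_l\beta_{jl}\Bigr)u_j^2+\frac14\sum_{j,l}\Bigl[(\beta_{jl}+H_{jl})(u_j-u_l)^2+(\beta_{jl}-H_{jl})(u_j+u_l)^2\Bigr].\qedhere
\]
\end{proof}

\subsection{Arbitrary ranks}

\begin{proof}[Proof of Theorem~\ref{th:upper}(a)]
Take $m=\lfloor k/(4D)\rfloor\ge k/(8D)$, $M=2m$ and $N=MD\le k/2$. Let $\xi_0,\dots,\xi_N\in[-1,1]$ maximize the absolute value of the Vandermonde determinant. Their Lagrange polynomials then satisfy $|\ell_j|\le1$ on $[-1,1]$. Starting from $W_n=\Phi_m\circ z$, define
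\[
W_{i-1}(v)=(N+1)\sum_{j=0}^NW_i(vP_i(\xi_j)).
\]
Each $W_i$ is a sum of squares $f^2$ with $\deg f\le M$. For each such $f$ we have $f(vP_i(x))=\sum_jf(vP_i(\xi_j))\ell_j(x)$. Lemma~\ref{lem:dd}, with $H_{jl}=\ell_j\ell_l$ and $\beta=N+1$, gives $W_{i-1}(v)-W_i(vP_i(x))\in\cC_i(M)$. Moreover
\[
W_0(\varphi_0)=(N+1)^n\sum_{x\in\{\xi_0,\dots,\xi_N\}^n}\Phi_m(z(p(x)))\le k^{2n}.
\]
Thus Proposition~\ref{prop:crit} applies with $\tau=3+2n\log k\le5n\log k\le m$, and $2\tau^2/m^2\le(60nD\log k/k)^2$. Take $\underline p=p^*$ and let $\overline p\downarrow p^*+\Delta$.
\end{proof}

\subsection{Affine cores}

For affine cores, convexity of $\Phi_m$ lets us use only the two nodes $\pm1$. The integral argument below is the usual one for SOS-convex polynomials \cite{HN}.

\begin{proof}[Proof of Theorem~\ref{th:upper}(b)]
Keep $m$, $M$ and $W_n$ as above, and put
\[
W_{i-1}(v)=W_i(vP_i(1))+W_i(vP_i(-1)).
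\]
Each $W_i$ is a sum of terms $\Phi_m\circ A$ with $A$ affine. Let $A_x=A(vP_i(x))$ and $\lambda=(1+x)/2$, so that $A_x=\lambda A_1+(1-\lambda)A_{-1}$. The integral formula for second divided differences gives
\begin{multline*}
\Phi_m(A_1)+\Phi_m(A_{-1})-\Phi_m(A_x)=(1-\lambda)\Phi_m(A_1)+\lambda\Phi_m(A_{-1})\\
+\lambda(1-\lambda)(A_1-A_{-1})^2\iint_{t,t'\ge0,\ t+t'\le1}\Phi_m''\bigl(tA_1+t'A_{-1}+(1-t-t')A_x\bigr)\,dt\,dt'.
\end{multline*}
The integrand is the square of a polynomial of degree at most $2m-2$ in each of $v$ and $x$. Integrating its Gram matrix shows that the right-hand side lies in $\cC_i(M)$. Finally $W_0(\varphi_0)\le2^n$, so we may take $\tau=3+n\log2\le3n$ and conclude as in (a).
\end{proof}

\subsection{Bounded ranks}

The loss per stage in (a) grows with the degree $M$. The next lemma shows that, if the degree is allowed to increase by $b$, the loss depends only on $M/b$ and the dimension.

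\begin{lemma}\label{lem:loc}
Let $K\subset\R^r$ be compact and convex with nonempty interior, and let $1\le b\le M$ be integers. Let $Q(v,x)$ be a vector of polynomials of degree at most $M$ in $v$ and at most $MD$ in $x$, with $\|Q\|\le1$ on $K\times Y_i$. Then there is an SOS polynomial $W(v)$ of degree at most $2(M+b)$ such that
\[
W-\|Q\|^2\in\cC_i(M+b),\qquad W\le C(M/b)^{2r}\ \text{ on }K,
\]
where $C$ depends only on $r$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $r$. After an affine change of variables, $K$ lies between the balls of radii $1$ and $r$ about the origin. By \cite[Theorems 2.1--2.3]{DP}, the Dubiner metric $\rho$ on $K$, whose diameter is at most $\sqrt{2r}$, has the following properties.
\begin{itemize}
\item[(D1)] $|f(v)-f(v')|\le CN\rho(v,v')\max_K|f|$ for all polynomials $f$ of degree at most $N$.
\item[(D2)] For $\omega\in K$ and $N\ge1$ there is a polynomial $f_{N,\omega}$ of degree at most $N$ with $f_{N,\omega}(\omega)=1$ and $0\le f_{N,\omega}\le C\exp(-c\sqrt{N\rho(\cdot,\omega)})$ on $K$.
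\item[(D3)] Doubling the radius of a $\rho$-ball multiplies its volume by at most $4^r$.
\end{itemize}
By (D3), a $\delta$-separated set $Z$ has at most $C(R/\delta)^{2r}$ points in any ball of radius $R\ge\delta$. Summing over dyadic annuli gives, for any fixed $c>0$,
\begin{equation}\label{eq:sum}
\sum_{\zeta\in Z}\exp\bigl(-c\sqrt{N\rho(v,\zeta)}\bigr)\le C(N\delta)^{-2r}\qquad(v\in K,\ N\delta\le1).
\end{equation}
Let $Z_N$ be a maximal $(c_0/N)$-separated set. By (D1) we can fix $c_0\in(0,1)$ so small that $f_{N,\omega}\ge1/2$ within distance $c_0/N$ of $\omega$, and
\begin{equation}\label{eq:mesh}
\max_K|f|\le2\max_{Z_N}|f|\qquad\text{whenever }\deg f\le N.
\end{equation}

\textbf{A localized multiplier.} For $j\ge1$, let $a_j$ be a small constant multiple of the vector $(f_{2^j,\omega})_{\omega\in Z_{2^j}}$, and let $u_j=\|a_j\|^2$. By \eqref{eq:sum} and the triangle inequality for $\sqrt\rho$, we can arrange that on $K$
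\[
0<c_1\le u_j\le1,\qquad|\langle a_j(v),a_j(v')\rangle|\le C\exp\bigl(-c\sqrt{2^j\rho(v,v')}\bigr).
\]
Fix a positive integer $A$ with $(1-c_1)^{2A}\le2^{-2r-1}$. Let $J$ be the largest positive integer with $A2^{J+2}\le b$, or $J=0$ if there is none. In both cases $b/(8A)\le2^J\le b$. Put
\[
E_j=\prod_{l=j+1}^J(1-u_l)^A,\qquad a=\bigl(E_0,\ \sqrt{2A}\,E_1a_1,\ \dots,\ \sqrt{2A}\,E_Ja_J\bigr).
\]
Then $\deg a\le b$. By telescoping,
\[
\|a\|^2-1=\sum_{j=1}^JE_j^2\bigl[(1-u_j)^{2A}+2Au_j-1\bigr].
\]
The univariate polynomial $(1-u)^{2A}+2Au-1$ is nonnegative on $\R$ by convexity, so $\|a\|^2-1$ is SOS. Consequently
\begin{equation}\label{eq:mult}
\|a\otimes Q\|^2-\|Q\|^2\in\cC_i(M+b).
\end{equation}
On $K$ we have $E_j^2\le2^{-(2r+1)(J-j)}$. Using the bounded diameter for the term $j=0$, we obtain
\[
|\langle a(v),a(v')\rangle|\le C\sum_{j=0}^J2^{-(2r+1)(J-j)}\exp\bigl(-c\sqrt{2^j\rho(v,v')}\bigr).
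\]
With $Z=Z_{2M}$, inequality \eqref{eq:sum} now gives, for $v\in K$,
\begin{equation}\label{eq:rows}
\sum_{\zeta\in Z}|\langle a(v),a(\zeta)\rangle|\le C\sum_{j=0}^J2^{-(2r+1)(J-j)}(M/2^j)^{2r}\le C'(M/b)^{2r}=:\beta.
\end{equation}

\textbf{The majorant.} On polynomials of degree at most $M+b$, the form $\sum_{\zeta\in Z}f(\zeta)\tilde f(\zeta)$ is an inner product by \eqref{eq:mesh}. Let $\kappa$ be its reproducing kernel and $\ell_\zeta=\kappa(\cdot,\zeta)$. Then $f=\sum_\zeta f(\zeta)\ell_\zeta$ for all such $f$. Again by \eqref{eq:mesh},
\[
\sum_\zeta\ell_\zeta(v)^2=\kappa(v,v)=\max\Bigl\{f(v)^2:\sum_\zeta f(\zeta)^2\le1\Bigr\}\le4\qquad(v\in K).
\]
Applying the reproducing formula to the entries of $a\otimes Q$ gives
\[
\|a\otimes Q\|^2=\sum_{\zeta,\zeta'\in Z}\langle a(\zeta),a(\zeta')\rangle\,\langle Q(\zeta,x),Q(\zeta',x)\rangle\,\ell_\zeta(v)\ell_{\zeta'}(v).
\]
Let $W=\beta\sum_\zeta\ell_\zeta^2$. By \eqref{eq:rows} and Lemma~\ref{lem:dd}, $W-\|a\otimes Q\|^2\in\cC_i(M+b)$. Adding \eqref{eq:mult} completes the proof.
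\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}(c)]
We argue for general $Y_i$ and $k_0$. Let $r$ bound the dimensions of the vectors $\varphi_i$. For $\eta>0$, let $K_0$ be the closed $\eta$-neighborhood of $\varphi_0$, and let $K_i$ be the closed $\eta$-neighborhood of $\conv\bigcup_{x\in Y_i}K_{i-1}P_i(x)$. The interval $K_n=:[\underline p,\overline p]$ contains $p(Y)$ and tends to $\conv p(Y)$ as $\eta\to0$.

Let $m\ge n$, $b=\lfloor m/n\rfloor$ and $M_i=2m+(n-i)b$. Then $M_i\le3m$ and $M_i/b\le6n$. The polynomial $W_n=\Phi_m\circ z$ is SOS, has degree at most $2M_n$, and is at most $1$ on $K_n$. Suppose that $W_i=\|f\|^2$ with $\deg f\le M_i$, and that $W_i\le B_i$ on $K_i$. Apply Lemma~\ref{lem:loc} on $K_{i-1}$ to $Q=B_i^{-1/2}f(vP_i(x))$ and multiply by $B_i$. This gives an SOS polynomial $W_{i-1}$ of degree at most $2M_{i-1}$ with
\[
W_{i-1}(v)-W_i(vP_i(x))\in\cC_i(3m),\qquad W_{i-1}\le C(6n)^{2r}B_i\ \text{ on }K_{i-1}.
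\]
So Proposition~\ref{prop:crit} applies with $M=3m$ and $B=(C(6n)^{2r})^n$, where $C\ge1$ depends only on $r$. Letting $\eta\to0$, we find a constant $C_r'$ such that
\begin{equation}\label{eq:master}
p_k\ge\min_Yp-2\Bigl(\max_Yp-\min_Yp\Bigr)\Bigl(\frac{C_r'n\log n}m\Bigr)^2
\end{equation}
whenever $m\ge C_r'n\log n$ and $k\ge6mD+k_0$. On the box, take $m=\lfloor k/(6D)\rfloor$.
\end{proof}

\subsection{General constraints}

Let $X=[a_1,b_1]\cup\dots\cup[a_l,b_l]$ with $a_j\le b_j<a_{j+1}$. The \emph{natural generators} of $X$ are $x-a_1$, $b_l-x$ and the products $(x-b_j)(x-a_{j+1})$. We use two univariate results.
\begin{itemize}
\item \cite[Theorem 4.1]{KMS}: a polynomial $h\ge0$ on $X$ is a sum of terms of degree at most $\deg h$, each an SOS times a (possibly empty) product of distinct natural generators.
\item \cite[Theorem 1]{HS}: if $X=\{g\ge0\}$ is nonempty and compact and the polynomial $\pi$ is nonnegative on $X$, there is $C=C(\pi,g)$ with $\pi+C/j^2\in\cQ_j(g)$ for all large $j$.
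\end{itemize}

\begin{proof}[Proof of the first assertion of Theorem~\ref{th:upper}]
Here constants depend on the instance. Let $t$ bound the number of natural generators of each $X_i$, and let $j=\lfloor k/(2t)\rfloor$. Choose $\delta=C/j^2$ so that $\pi+\delta\in\cQ_j(g_i)$ for every natural generator $\pi$ of $X_i$. Let $Y_i$ be the set where all these $\pi+\delta$ are nonnegative.

The $\pi$ have simple roots. So for large $k$, the $\pi+\delta$ are the natural generators of $Y_i$, and $Y_i$ lies within distance $O(\delta)$ of $X_i$. For a single polynomial $g$ we have $\cQ_j(g)\cQ_l(g)\subset\cQ_{j+l}(g)$. Hence \eqref{eq:U} holds with $k_0=tj\le k/2$.

Apply \eqref{eq:master} with $m=\lfloor k/(12D)\rfloor$ and the maps of Lemma~\ref{lem:lin}, whose dimensions do not depend on $k$. Since $\min_Yp\ge p^*-O(\delta)$ and $\max_Yp$ stays bounded, we obtain $p^*-p_k=O(k^{-2})$.
\end{proof}

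\subsection{Complexity}

Consider a tensor train on the box, with ranks at most $r$ and cores of degree at most $d\ge1$. Let $0<\varepsilon\le1$. Theorem~\ref{th:upper} gives $p^*-p_k\le\varepsilon\Delta$ at an order
\[
k=O\bigl(nd\,\varepsilon^{-1/2}\min\{\log(nd/\varepsilon),\,C_r\log n\}\bigr),
\]
and at $k=O(n/\sqrt\varepsilon)$ if $d=1$. The relaxations have $O(n)$ semidefinite blocks, of size at most $(k+1)^{r+1}$ for $\mathrm{SL}_{\rm push}$ and $(k+1)^{2r+1}$ for $\mathrm{SL}_{\rm chord}$. For fixed $r$, their size at relative accuracy $\varepsilon$ is therefore polynomial in $n$, $d$ and $1/\varepsilon$.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
There are absolute constants $c,n_0>0$ with the following property. For all $n\ge n_0$ and $d\ge1$ there is a tensor train on the box $[-1,1]^n$, with cores of degree at most $d$ and $1\le\Delta\le2$, such that for every order $k$
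\begin{equation}\label{eq:lower}
p^*-p_k^{\rm push}\ge c\min\{1,(dN/k)^2\},\qquad p^*-p_k^{\rm chord}\ge c\min\{1,(N/k)^2\}.
\end{equation}
One can achieve either of the following:
\begin{itemize}
\item[(a)] $N=n\log(2d)$, with ranks $O(N)$;
\item[(b)] $N=n/\log n$, with ranks at most $3$.
\end{itemize}
\end{theorem}

The instances do not depend on $k$, so the rate $k^{-2}$ is optimal. Solving \eqref{eq:lower} for $k$ gives the last column of the table in the introduction.

We construct feasible points from probability measures $\mu_i$ in the variables $(s_{i-1},x_i)$. Suppose that, on the support of $\mu_i$, we have $x_i\in[-1,1]$, and $s_{i-1}$ and $F_i(s_{i-1},x_i)$ lie in their balls. Let $L_i$ be integration against $\mu_i$, with $s_i=F_i$ in the chordal case. This point is feasible as soon as $(F_i)_\#\mu_i$ and the state marginal of $\mu_{i+1}$ agree on the monomials coupled in Section~\ref{sec:hier}.

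\subsection{From a constant gap to a quadratic gap}

Let $q=P_1(x_1)\cdots P_{n'}(x_{n'})$ be a tensor train on the box, whose first core is $x_1$ times a constant vector. Let $S_i$ be the set of its reachable states at stage $i$. Then $\theta S_i\subset S_i$ for $|\theta|\le1$.

A \emph{broken trajectory} with set of cuts $I\subset\{1,\dots,n'-1\}$ consists of random variables $x_i\in[-1,1]$ and random vectors $v_i,v_i'$ such that
\[
v_1=P_1(x_1),\qquad v_i=v_{i-1}'P_i(x_i),\qquad v_i'=v_i\ \text{ for }i\notin I.
\]

\begin{lemma}\label{lem:amp}
Suppose that $|q|\le1$ on the box, and that $q$ has ranks at most $r$ and cores of degree at most $d$. Let $N\ge1$ be an integer. Suppose that a broken trajectory satisfies $|I|\le2^{N/2}$, $v_i,v_i'\in4S_i$, $\E v_{n'}\ge5/4$, and
\begin{equation}\label{eq:match}
|\E f(v_i')-\E f(v_i)|\le2^{-N}\max_{4S_i}|f|
\end{equation}
for all $i\in I$ and all homogeneous polynomials $f$ of degree at most $N$. Then, for each $n\ge n'+|I|+2$, some tensor train in $n$ variables satisfies \eqref{eq:lower} and $1\le\Delta\le2$. Its ranks are at most $r+1$ and its cores have degree at most $d$.
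\end{lemma}

\begin{proof}
\textbf{The instance.} Let $\lambda(x)=((1+x)/2)^d$. Start with the core $\lambda(x)(1,1)$, continue with the cores $\diag(1,P_i(x))$, and end with $\lambda(x)(1,-1)^\top$. After each $i\in I$ insert the core $\lambda(x)\mathrm{Id}$. Each core has its own variable. Further variables can be absorbed by appending scalar cores equal to $1$.

The resulting polynomial $p$ is $1-q$ times a product of factors $\lambda$. Since $q$ takes the value $0$, we have $p^*=0$ and $1\le\Delta\le2$. The reachable set corresponding to $S_i$, both before and after an inserted core, is
\[
\widetilde S_i=\{(h,hv):0\le h\le1,\ v\in S_i\}.
\]

Let $m=2k$ for $\mathrm{SL}_{\rm chord}$ and $m=2k/(d+1)$ for $\mathrm{SL}_{\rm push}$. Every component of $s\mapsto\lambda(x)s$ has degree $d+1$. So in both cases, only moments of degree at most $m$ are coupled after an inserted core. Put
\[
\delta=\min\{1/5,\ N^2/(100m)^2\}.
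\]
Give the first factor $\lambda$ the value $\delta$ and the others the value $1$. We obtain a broken trajectory of $p$ with states $\delta(1,v_i)$ and $\delta(1,v_i')$, cut after the inserted cores. Its mean final value is at most $-\delta/4$. It stays in all redundant balls, because $\delta\|(1,v)\|\le\|(1,v/4)\|$ and $\delta|1-v_{n'}|\le1\le\max p$.

\textbf{The mismatch at a cut.} Let $i\in I$, and let $f$ have degree at most $m$ with $|f|\le1$ on $\widetilde S_i$. For $v\in4S_i$, the polynomial
\[
\tilde f(a,b)=f\bigl((a+b)/2,\ (a-b)v/8\bigr)
\]
is bounded by $1$ on $[0,1]^2$. By Bernstein's growth inequality, a univariate polynomial of degree at most $m$ that is bounded by $1$ on $[0,1]$ has modulus at most
\[
\bigl(\sqrt{|a|}+\sqrt{1+|a|}\bigr)^{2m}\le\exp\bigl(2m\sqrt{|a|}\bigr)
\]
at $a\in\mathbb C$. Apply this in each variable at $(a,b)=\delta(1+4\zeta,1-4\zeta)$. For complex $|\zeta|\le2$ it gives
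\[
|f(\delta,\delta\zeta v)|\le\exp(12m\sqrt\delta)\le2^{N/4}.
\]
Write $f(\delta,\delta v)=\sum_jf_j(v)$ with $f_j$ homogeneous of degree $j$. By Cauchy's estimate, $|f_j|\le2^{N/4-j}$ on $4S_i$. Using \eqref{eq:match} for $j\le N$ and this bound alone for $j>N$, we obtain
\begin{equation}\label{eq:small}
|\E f(\delta,\delta v_i')-\E f(\delta,\delta v_i)|\le4\cdot2^{-3N/4}.
\end{equation}

\textbf{Correction.} By \eqref{eq:small} and finite-dimensional duality, there are finitely supported nonnegative measures $\eta_i^\pm$ on $\widetilde S_i$, of combined mass at most $4\cdot2^{-3N/4}$, such that
\[
\E f(\delta,\delta v_i)+\int f\,d\eta_i^+=\E f(\delta,\delta v_i')+\int f\,d\eta_i^-\qquad(\deg f\le m).
\]
Taking $f=1$ shows that their masses are equal.

At each stage, start from the law of the incoming state and the variable along the broken trajectory. Before the cut $i$, add true trajectories that lead to the atoms of $\eta_i^+$, with the corresponding weights. After it, add true trajectories that start at the atoms of $\eta_i^-$ and end with $\lambda=0$. This removes the mismatch at the cut $i$ and creates none elsewhere. It uses only reachable states and contributes zero to the objective.

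After doing this for all cuts, the measures have a common mass, which is at most $1+2^{N/2}\cdot2\cdot2^{-3N/4}\le3$. Normalizing gives a feasible point of value at most $-\delta/12$, which proves \eqref{eq:lower}.
\end{proof}

\subsection{A tensor train built from a code}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let $l=\max\{1,\lfloor\log_2(d+1)\rfloor-1\}$. There are $2^l$ polynomials $w_\gamma$, $\gamma\in\mathbb F_2^l$, of degree at most $d$ that are nonnegative on $[-1,1]$, sum to $1$, and each attain the value $1$ there. For $l=1$ take $(1\pm x)/2$. Otherwise take the Hermite--Fej\'er basis at $2^l$ Chebyshev nodes, which has degree at most $2^{l+1}-1$.

Put $t=\lfloor(n-6)/2\rfloor$, $r=2lt$ and $N=\lfloor r/10\rfloor$. A Hamming ball of radius $r/10$ in $\mathbb F_2^r$ has at most $2^{0.47r}$ points. A nonzero word is orthogonal to all rows of a random binary $(r/2)\times r$ matrix with probability $2^{-r/2}$. So some such matrix has no nonzero orthogonal word of weight at most $N$.

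Write its row space multiplicatively, as a subgroup $\Gamma\subset\{\pm1\}^r$. A monomial of degree at most $N$ has mean zero on $\Gamma$ unless all its exponents are even. Hence the uniform distributions on all cosets of $\Gamma$ have the same moments up to degree $N$. Since $2\cdot2^{r/2}\cdot2^{0.47r}<2^r$ for large $r$, some $b\in\{\pm1\}^r$ has Hamming distance more than $r/10$ from $\pm\Gamma$. Thus $|\langle b,y\rangle|\le0.8r$ for all $y\in\Gamma$.

Split the rows into $t$ groups of $l$. Let $y_{j,\gamma}\in\Gamma$ be the combination of group $j$ with coefficients $\gamma$, and let $U_j(x)=\sum_\gamma w_\gamma(x)\diag(y_{j,\gamma})$. Define $q$ by the cores
\[
x(1,\dots,1),\quad U_1,\dots,U_t,\quad\frac{1-x}2\,\mathrm{Id}+\frac{1+x}8\diag(b),\quad U_1,\dots,U_t,\quad\frac{b^\top}{0.8r}.
\]
All states in $\R^r$ lie in $\conv(\pm\Gamma\cup\pm\frac14b\Gamma)$, with products taken entrywise. Hence $|q|\le1$.

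Use the first $t+1$ cores to produce a uniformly random $y\in\Gamma$, and take $x=-1$ in the middle core. Cut there and replace $y$ by $by$, which is four times a reachable state. Repeating the same choices in $U_1,\dots,U_t$ leads to the state $b$ and the final value $5/4$. The left-hand side of \eqref{eq:match} is zero. Lemma~\ref{lem:amp} applies, since $n'+|I|+2=2t+6\le n$. Both $N$ and $r$ are of order $n\log(2d)$.
\end{proof}

\subsection{A tensor train of rank three}

At small rank we accumulate a small gain over many cuts. The gain comes from the following lemma. Its proof uses the inequality of Nevai and Totik \cite{NT}: for polynomials $h$ of degree at most $N$, where $N\ge2$,
\begin{equation}\label{eq:NT}
\sup_{y\in\R}|h'(y)|e^{-|y|}\le C\log N\,\sup_{y\in\R}|h(y)|e^{-|y|}.
\end{equation}

\begin{lemma}\label{lem:pair}
There is an absolute constant $c_2\in(0,1)$ with the following property. For $N\ge3$ and $L=\log N$, there are real random variables $y,y'$ with the same moments up to degree $N$ such that
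\[
\E|y'|-\E|y|\ge c_2/L,\qquad\E\,y^2e^{|y|}\le1/L,\qquad\E\,y'^2e^{|y'|}\le1/L.
\]
\end{lemma}

\begin{proof}
Let $\omega(y)=1/L+y^2e^{|y|}$ and $c_2\le1/16$. Suppose that a polynomial $f$ of degree at most $N$ satisfies $\bigl||y|-f(y)\bigr|\le c_2\omega(y)$ on $\R$. Put $h(y)=(f(y)-f(0))/y$ and $y_0=8c_2/L\le1/2$. Then
\[
|h(y)-\operatorname{sign}y|\le\tfrac14+c_2|y|e^{|y|}\qquad(|y|\ge y_0).
\]
Hence $\frac12\le\pm h(\pm y_0)\le\frac32$, and $|h(y)|e^{-2|y|}\le2$ for $|y|\ge y_0$.

Let $H=\sup_\R|h(y)|e^{-2|y|}$. By \eqref{eq:NT}, rescaled, the oscillation of $h$ on $[-y_0,y_0]$ is at most $Cc_2H$. So $H\le2+Cc_2H$. If $Cc_2\le1/8$, then $H\le4$ and the oscillation is at most $1/2$. This contradicts $h(y_0)-h(-y_0)\ge1$.

Thus, in $C_0(\R)$, the function $|y|/\omega$ is at distance at least $c_2$ from $\{f/\omega:\deg f\le N\}$. By duality there is a signed measure $\eta$ that annihilates polynomials of degree at most $N$ and satisfies $\int\omega\,d|\eta|\le1/L$ and $\int|y|\,d\eta\ge c_2/L$. Its negative and positive parts have the same mass, which is at most $1$. Complete both to probability measures by an atom at $0$. These are the laws of $y$ and $y'$.
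\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Let $q$ consist of the scalar core $x$, followed by $\nu$ copies of the three maps
\[
t\mapsto t\Bigl(\frac{1-x}2,\frac{1+x}2\Bigr),\qquad(u,w)\mapsto(u,xw),\qquad(u,w)\mapsto u+xw,
\]
each with its own variable. The reachable set is the unit $\ell_1$-ball after the second map, and $[-1,1]$ after the third. We cut after the second map of each copy.

Let $N$ be large, take $y,y'$ from Lemma~\ref{lem:pair}, and put
\[
A=3200N/c_2,\quad\xi=\log(1+|y|/A),\quad\xi'=\log(1+|y'|/A),\quad\gamma=\E\xi'-\E\xi.
\]
From $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$ we get $c_2/(2AL)\le\gamma\le1/A$. Choose $\nu=\lceil1/(2\gamma)\rceil$. Then $1/2\le\nu\gamma\le1$ and $\nu\le2AL/c_2=O(N\log N)$.

Take independent copies $y_j,y_j'$ for $1\le j\le\nu$, and define $t_0,\dots,t_\nu$ by
\[
\log t_j=-\tfrac1{10}-\nu\E\xi+\sum_{l\le j}\xi_l'+\sum_{l>j}\xi_l,\qquad\text{so that}\quad\E\log t_j=-\tfrac1{10}+j\gamma.
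\]
The variable $u_j=t_{j-1}e^{-\xi_j}=t_je^{-\xi_j'}$ is independent of $(y_j,y_j')$. In copy $j$, the first two maps can send $t_{j-1}$ to $v=u_j(1,y_j/A)$. At the cut we replace $v$ by $v'=u_j(1,y_j'/A)$, which the third map can send to $t_j$. The vectors $v$ and $v'$ have the same moments up to degree $N$, and their $\ell_1$-norms are $t_{j-1}$ and $t_j$.

It remains to truncate. Since $0\le A\xi\le|y|$, Taylor's formula gives
\[
\E\exp\bigl(\theta A(\xi-\E\xi)\bigr)\le\exp\bigl(\theta^2/(2L)\bigr)\qquad(|\theta|\le1),
\]
and likewise for $\xi'$. Let $Z=\max_j|\log t_j-\E\log t_j|$ and take $\theta=\pm c_2/40$. Then $|\theta|A=80N$ and $\nu\theta^2/(2L)\le2N$, so $\E e^{80NZ}\le2(\nu+1)e^{2N}$. For large $N$ it follows that
\begin{equation}\label{eq:tail}
\E\bigl[e^{NZ}\mathbf 1_{Z>1/10}\bigr]\le2(\nu+1)e^{-5.9N}\le2^{-N}/4.
\end{equation}

Condition on the event $Z\le1/10$, which has probability at least $1/2$. On this event $t_0\le1$, all $t_j\le e<4$, and $t_\nu\ge e^{0.3}>5/4$. With $x_1=t_0$ we thus have a broken trajectory with states in the sets $4S_i$.

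Let $f$ be homogeneous of degree at most $N$ and bounded by $1$ on the $\ell_1$-ball of radius $4$. Then $|f(v)|$ and $|f(v')|$ are at most $e^{NZ}$, and their unconditioned means $\E f(v)$ and $\E f(v')$ agree. So \eqref{eq:tail} gives \eqref{eq:match} for the conditioned law.

Lemma~\ref{lem:amp} now applies with $r=2$ and $|I|=\nu\le2^{N/2}$. It requires $n\ge4\nu+3$, which allows $N$ of order $n/\log n$.
\end{proof}

\subsection{A nonlinear composition}

For nonlinear chains, $D$ can be exponential in $n$. It cannot be replaced in Theorem~\ref{th:upper}(a) by the degree of the individual maps.

\begin{proposition}
For $n=2j+2$ there is a composition on the box, with ranks at most $2$, maps of degree at most $2$ and $\Delta=1$, such that $p^*-p_k\ge1/2$ whenever $2k\le2^j$.
\end{proposition}

\begin{proof}
Let $N=2^j$ and $s_1=(x_1,x_1)$. Apply $T_2$ to the second coordinate $j$ times, then to the first coordinate $j$ times, and finally multiply the coordinates. This gives $p=T_N(x_1)^2$, so $p^*=0$ and $\Delta=1$.

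Give $x_1$ the arcsine law. At the middle stage, replace $(x_1,T_N(x_1))$ by $(x_1,-T_N(x_1))$. This does not change the norm of any state. It also preserves moments of degree at most $N$, because odd powers of $T_N$ are orthogonal to polynomials of degree less than $N$. The resulting feasible point has value $-\E\,T_N(x_1)^2=-1/2$.
\end{proof}

\section{Conclusion and perspectives}

The worst-case rate of both state-lifting hierarchies is exactly $k^{-2}$. On the box this is slower than the rate $k^{-4}$ of the dense hierarchy \cite{Optimal}. In return, tensor trains of bounded rank are solved to any fixed relative accuracy by relaxations of polynomial size. For nonlinear compositions, small ranks alone give no such guarantee.

Our bounds on the order match up to constants for affine cores. For $\mathrm{SL}_{\rm push}$ they also match when $d$ is at least a fixed positive power of $n/\varepsilon$. Logarithmic gaps remain in the other regimes, notably between $n/\log n$ and $n\log n$ at bounded rank. We also do not know whether $\mathrm{SL}_{\rm chord}$ needs the factor $d$ that is necessary for $\mathrm{SL}_{\rm push}$. If it does not, this would help explain its advantage on cores of high degree in the experiments of \cite{BHK}.

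\end{document}
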